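# Robustness without Secret Randomness: The Optimal 0-1 Loss of Multi-class Batch Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

With three or more classes, attaining the optimal loss against a test-time attacker can require random bits that the attacker cannot see. Without them, the best classifier can have almost twice the optimal loss. We show that this limit is an artifact of labeling test inputs one at a time, and we find the true limit. For any finitely supported distribution and any threat model, we give an exact single-example formula for the large-batch optimal loss of *deterministic classifiers that label a batch of test inputs jointly*. The attacker knows the classifier and the entire batch. For $K$ classes, this loss is at most $\frac32-\frac1{4\lceil K/2\rceil-2}$ times the optimal randomized loss, and the constant is attained by an $\ell_2$ attacker for every $K$. The bound comes from an efficient post-processing of an arbitrary soft classifier, valid for any data distribution. Batches of size $\Theta(\log\log K)$ are necessary and sufficient for it.

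## 1 Introduction

The lowest loss achievable against a test-time attacker is a benchmark for every defense. It was first determined for two classes [3, 20]. Dai et al. [6] and García Trillos et al. [8] determined it for many classes. In the formulation of [6], it is the value $L_{\rm soft}$ of a linear program on a conflict hypergraph.

The classifier that attains $L_{\rm soft}$ is randomized, and its guarantee assumes that the attacker moves without seeing the random bits. An attacker who learns the seed, or who can resubmit an input, defeats this protection [16]. Dai et al. therefore also characterize the optimal loss $L_{\rm hard}$ of deterministic classifiers, which is given by a maximum weight independent set. The difference can be large: robust accuracy can fall from $1/2$ to $1/K$.

This characterization assumes that each label is a function of one input. Transductive and test-time adaptive defenses [4, 5, 11, 18] instead examine a whole batch before labeling it. We ask for the lowest loss of *any* deterministic defense, including these. The answer can lie strictly between $L_{\rm soft}$ and $L_{\rm hard}$, even when the test examples are independent and their distribution is known.

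Our **first contribution** is *an exact formula for the optimal loss $L_{\rm batch}$ of deterministic batch classification* (Theorem 1). The problem is posed on powers of the conflict hypergraph, and its all-or-nothing version contains the Shannon capacity of a graph. For the average 0-1 loss, we show that it reduces to a game on a single example. The resulting lower bound holds at every batch size and comes with an exponential tail bound. It is achieved in the limit by using the batch to select one ordinary hard classifier.

Our **second contribution** is *the exact price of giving up secret randomness* (Theorem 2). We show that
$$L_{\rm batch}\le\rho_K\,L_{\rm soft},\qquad \rho_K=\frac32-\frac1{4\lceil K/2\rceil-2}.$$
For classifiers that see one input, the corresponding constant is $2-2/K$ [13]. The proof converts any soft classifier into a deterministic batch classifier. The required batch size does not depend on the dimension, the distribution or the threat model.

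Our **final contribution** is *a family of $\ell_2$ instances that shows these results to be sharp* (Theorem 3). When conflicts are pairwise, maximum cuts take over the role of independent sets. It follows that $\rho_K$ is optimal for every $K$, and that on other instances batching recovers almost the whole gap between hard and soft classifiers.

§2 characterizes the optimal batch loss and §3 bounds it. §4 treats the $\ell_2$ instances, and §5 covers related work and limitations. All proofs are in Appendix A.

## 2 Characterizing the Optimal Batch Loss

### 2.1 Problem formulation

**Notation.** Examples $v=(x_v,y_v)\in\mathcal X\times[K]$ are drawn from a distribution $P$, where $K\ge2$. Except in Theorem 2, $P$ has finite support $\mathcal V$. The attacker may replace $x$ by any point of a set $N(x)\ni x$. The loss of predicting $c$ on $v$ is $\ell(c,v)=\mathbf 1[c\ne y_v]$.

For an input $z$, let $D(z)=\{v\in\mathcal V:z\in N(x_v)\}$ be the set of examples that could have produced it. The hyperedges of the conflict hypergraph are the subsets of the sets $D(z)$ that have distinct labels. A classifier loses nothing by treating inputs with the same $D(z)$ alike. We therefore keep one input for each nonempty set $D(z)$, and call the resulting finite set $\mathcal Z$.

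A soft classifier $h$ maps inputs to probability vectors on $[K]$. Put $q_h(v)=\inf_{z\in N(x_v)}h(z)_{y_v}$. The robust loss of $h$ is $1-\mathbb E_P\,q_h$. Its minimum is $L_{\rm soft}$, and its minimum over $\{0,1\}$-valued classifiers is $L_{\rm hard}$.

**The batch classification game.** A batch classifier is a function $g:\mathcal Z^n\to[K]^n$. A clean batch $\mathbf v\sim P^n$ is drawn. The attacker sees $g$ and $\mathbf v$, and may perturb every example. Define
$$\mathrm{Err}_g(\mathbf v)=\max_{\mathbf z:\ v_i\in D(z_i)\ \forall i}\ \sum_{i=1}^n\ell\big(g(\mathbf z)_i,v_i\big),\qquad L_n=\min_g\frac1n\,\mathbb E\,\mathrm{Err}_g(\mathbf v).$$
Thus $L_1=L_{\rm hard}$. A randomized classifier whose seed is visible to the attacker is a mixture of such functions, so $L_n$ also bounds its loss from below.

**Alternative classifier models.** Two nearby models give no new optimal loss.

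**Lemma 1.** *For every $n$:*

*(a) batch classifiers with randomness hidden from the attacker have optimal loss $L_{\rm soft}$;*

*(b) deterministic classifiers whose $i$-th label depends only on $z_1,\dots,z_i$ have optimal loss $L_{\rm hard}$.*

| Classifier | Optimal loss | Largest ratio to $L_{\rm soft}$ | Location |
|---|---|---|---|
| Secret randomness, single input or batch | $L_{\rm soft}$ | $1$ | [6, 8], Lemma 1 |
| Deterministic, single input or online | $L_{\rm hard}$ | $2-2/K$ | [6, 13], Lemma 1 |
| Deterministic, batch | $L_{\rm batch}$ | $\rho_K<3/2$ | Theorems 1–3 |

*Table 1: The optimal loss in each model.*

### 2.2 Optimal loss for distributions with finite support

An *attack* is a joint distribution $\pi$ of $(v,z)$ with $v\sim P$ and $v\in D(z)$. Its *output distribution* is the law of $z$. Let $\mathcal W$ be the set of output distributions, and let $\Pi(w)$ be the set of attacks with output distribution $w$.

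**Definition 1.** In the *announcement game*, the attacker announces $w\in\mathcal W$. The classifier player then chooses a hard classifier $f$, and the attacker finally chooses any attack consistent with the announcement. The value of the game is
$$L_{\rm batch}=\max_{w\in\mathcal W}\Lambda(w),\qquad \Lambda(w)=\min_{f:\mathcal Z\to[K]}\ \max_{\pi\in\Pi(w)}\ \mathbb E_\pi\,\ell(f(z),v).$$

This is a side-information game in the spirit of [6]. The side information is the distribution of the attacked inputs.

To evaluate the game, associate with each *potential* $\varphi:\mathcal V\to\mathbb R$ the function
$$(T\varphi)(z)=\min_{c\in[K]}\ \max_{v\in D(z)}\ \big(\varphi(v)+\ell(c,v)\big).$$

**Lemma 2 (Dual form).** *For every $w\in\mathcal W$,*
$$\Lambda(w)=\min_{\varphi\in\mathbb R^{\mathcal V}}\big(\mathbb E_w T\varphi-\mathbb E_P\varphi\big).\tag{1}$$
*The minimum is attained in $\mathcal F=\{0,\dots,|\mathcal V|-1\}^{\mathcal V}$.*

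Our main result is that the announcement game solves the batch game.

**Theorem 1 (Optimal batch loss).** *Let $P$ have finite support, let $N$ be any threat model, and let $w^*$ maximize $\Lambda$.*

*(a) For every $n$ and every batch classifier $g$, $\ \mathbb E\,\mathrm{Err}_g\ge nL_{\rm batch}$. The attacker can force this expected loss with an attacked batch that is exactly i.i.d. from $w^*$.*

*(b) There is $\kappa>0$, depending only on $P$ and $N$, such that for all $n$, $g$ and $\delta\in(0,1)$,*
$$\Pr\big[\mathrm{Err}_g\le n(L_{\rm batch}-\delta)\big]\le e^{-\kappa\delta^2n}.$$

*(c) For every $n$ there is a batch classifier $g$ such that every clean batch $\mathbf v$, with empirical distribution $\hat P$, satisfies*
$$\tfrac1n\mathrm{Err}_g(\mathbf v)\le L_{\rm batch}+2|\mathcal V|\;\mathrm{TV}(\hat P,P).$$

*In particular, $L_{\rm batch}\le L_n\le L_{\rm batch}+|\mathcal V|^{3/2}/\sqrt n$.*

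### 2.3 Linear program to obtain the optimal loss

Lemma 2 and Theorem 1 give the batch counterpart of the linear program in [6].

**Corollary 1.** *The limit of $L_n$ is the value of the following linear program in a scalar $t$ and an attack $\pi$:*
$$\max\ t\quad\text{s.t.}\quad t\le\sum_{v,z}\pi(v,z)\big(T\varphi(z)-\varphi(v)\big)\quad\text{for all }\varphi\in\mathcal F.$$

**Optimal strategies.** The classifier in Theorem 1(c) uses the histogram of the attacked batch as the announcement. It chooses the best potential for that histogram and labels each input with a minimizing $c$ from the definition of $T\varphi$.

The attacker's task is less direct. Changing one input can change all $n$ labels, so attacking the examples in turn may undo earlier successes. We show that inequality $\mathbb E_wT\varphi-\mathbb E_P\varphi\ge\Lambda(w)$ adds up over coordinates for arbitrary functions of the whole batch. Duality then supplies the attack.

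**Four-class minimal example.** Place four equally likely examples with distinct labels at the vertices of a regular tetrahedron of side $2\epsilon$. An $\ell_2$ attacker with budget $\epsilon$ can cause confusion only at the six edge midpoints. Here $L_{\rm soft}=1/2$. A hard classifier can protect only one vertex, so $L_{\rm hard}=3/4$.

A batch classifier can find the edge whose midpoint occurs least often, and resolve all other midpoints in favor of the two ends of that edge. It errs only on examples from the other two classes, which make up about half of the batch, and at the chosen midpoint, which makes up at most a sixth. Its loss tends to at most $2/3$. Theorem 3 shows that $L_{\rm batch}=2/3$.

## 3 Bounding the Optimal Batch Loss

The program in Corollary 1 is large, and the batch size in Theorem 1(c) grows with the support. We now give a construction that has neither drawback.

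### 3.1 Upper bounds via soft classifiers

Let $K'=2\lceil K/2\rceil$, and put
$$\beta=\frac{K'-2}{4(K'-1)},\qquad \rho_K=1+2\beta,\qquad a(s)=\rho_Ks-\beta.$$
This agrees with the formula for $\rho_K$ in §1.

Fix a soft classifier $h$ and a threshold vector $\xi\in(0,1)^K$. Class $c$ *claims* an input $z$ if $a(h(z)_c)\ge\xi_c$. The input is *contested* if at least two classes claim it. The hard classifier $f_\xi$ outputs the first class that claims its input, and outputs class $1$ if there is none. Let
$$r(\xi)=\Pr_{v\sim P}\big[a(q_h(v))<\xi_{y_v}\big].$$
This is the probability that the attacker can stop the true class from claiming an example.

**Definition 2.** The *selection classifier* for $\xi^1,\dots,\xi^t$ chooses the first $j$ that minimizes
$$r(\xi^j)+\big(\text{fraction of the batch that is contested under }\xi^j\big).$$
It labels the whole batch with $f_{\xi^j}$.

**Theorem 2 (Derandomization by batching).** *For every $K$ and $\delta\in(0,1)$ there are $t=O(\delta^{-2}\log(K/\delta))$ threshold vectors with the following property. Let $P$ be any distribution and $N$ any threat model. Let $h$ be a soft classifier with measurable $q_h$ and robust loss $\lambda$. On batches of size $n$, the selection classifier has robust loss at most*
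$$\rho_K\,\lambda+\delta+\sqrt{\frac{\ln t}{2n}}.$$

The attacker may know the thresholds. The classifier needs one evaluation of $h$ per input and the $t$ numbers $r(\xi^j)$. For fixed $\delta$, batches of size $O(\log\log K)$ make the last term at most $\delta$.

### 3.2 Relationships between games and bounds

**Corollary 2.** *For every finitely supported $P$ and every $N$,*
$$L_{\rm soft}\ \le\ L_{\rm batch}\ \le\ \min\Big\{L_{\rm hard},\ \ \rho_KL_{\rm soft},\ \ 1-\tfrac12(1-L_{\rm soft})^2\Big\}.$$

The last bound shows that constant robust accuracy survives derandomization for any number of classes. This fails for classifiers that see one input.

### 3.3 Computing the bounds

Let $L^*(m)$ be the truncated bound of [6]. It is the minimum of $1-\mathbb E_Pq$ over $q\ge0$ such that $\sum_{v\in e}q_v\le1$ for all hyperedges $e$ of size at most $m$. It satisfies $L^*(m)\le L_{\rm soft}$.

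**Lemma 3.** *(a) Computing $L_{\rm batch}$ from $P$ and an explicit list of the sets $D(z)$ is NP-hard.*

*(b) For every $m\ge2$, $\ L^*(m)\le L_{\rm batch}\le\rho_K\big(L^*(m)+1/m\big)$. The upper bound is approached by a selection classifier built from the solution of the truncated program.*

## 4 Exact Results for $\ell_2$ Attackers

### 4.1 Pairwise conflicts and maximum cuts

Let $G$ be a graph on $\mathcal V$ in which adjacent vertices have different labels. A *$G$-instance* is one in which the sets $D(z)$ are exactly the single vertices and the edges of $G$. Let $\mathrm{mc}(G)$ be the largest fraction of edges that cross a cut.

**Lemma 4.** *(a) Every such $G$ has a $G$-instance with an $\ell_2$ attacker.*

*(b) If some random cut separates each edge with probability at least $\gamma$, then $L_{\rm batch}\le1-\gamma/2$ for every $P$.*

*(c) If $G$ is regular of positive degree and $P$ is uniform, then $L_{\rm soft}=1/2$ and $L_{\rm batch}\ge1-\mathrm{mc}(G)/2$. Equality holds if $G$ is also edge-transitive.*

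On a $G$-instance with uniform $P$, $L_{\rm hard}$ is the relative size of a minimum vertex cover. Assuming the Unique Games Conjecture, approximating this within any constant factor below $2$ is NP-hard when the number of classes is unrestricted [15]. On the same instances $L_{\rm soft}=L^*(2)$ is computable in polynomial time.

*Takeaway:* On these instances, *an efficiently constructed deterministic batch classifier has loss at most $\frac32L_{\rm hard}+\delta$*. Finding a single-input classifier with this guarantee is conjecturally intractable.

### 4.2 Sharpness of the bounds

The *simplex instance* has $K$ equally likely examples with distinct labels at the vertices of a regular simplex of side $2\epsilon$. The attacker has $\ell_2$ budget $\epsilon$.

**Theorem 3.** *(a) On the simplex instance,*
$$L_{\rm soft}=\tfrac12,\qquad L_{\rm batch}=\tfrac12\rho_K,\qquad L_{\rm hard}=1-\tfrac1K.$$

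*(b) On the simplex instance, $L_n\ge1-(n/K)^{2^{-n}}$ for every $n$.*

*(c) For every $K\ge3$ and $\eta\in(0,1)$, some $K$-class $\ell_2$ instance has*
$$L_{\rm soft}=\tfrac12,\qquad L_{\rm batch}\le\tfrac12+\eta,\qquad L_{\rm hard}\ge1-\tfrac1K-\eta.$$

By (b), if $n\le0.99\log_2\log_2K$, then $L_n/L_{\rm soft}\to2$ as $K\to\infty$.

*Takeaways:* (i) *The constant $\rho_K$ and the order $\log\log K$ of the batch size are both optimal.* (ii) With as few as three classes, *batching can recover almost all of the benefit of secret randomness*.

## 5 Discussion and Related Work

**Related Work:** The closest work is that of Dai et al. [6], from which we take the model, the conflict hypergraph and the comparison of hard and soft classifiers. The transport formulation of $L_{\rm soft}$ is developed in [8], with truncation bounds in [9] and other losses in [10]. The benefit of hidden randomness is studied in [19, 24], and its fragility in [16]. All of these concern classifiers that see one input.

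Transductive guarantees in [11, 18] use the test batch to overcome ignorance of the target or of a distribution shift. Batch-dependent defenses are evaluated empirically in [4, 5]. In our setting the distribution is known, so there is nothing to learn about it. We know of no earlier characterization of the optimal deterministic batch loss.

Several ingredients have precedents:

- Choosing a single-example rule from batch statistics goes back to compound decision theory [21].
- Constraining a strategic party through known frequencies is the idea of linked decisions and quota mechanisms [1, 14]. It also appears in adversarial hypothesis testing [2].
- Our lower bound is modeled on the coordinatewise proofs of dual transport inequalities [17]. The additional step is to interleave the minimization over labels with the maximization over examples.
- The random cuts in Lemma 4(b) are fractional cut covers [22], and the thresholds in Theorem 2 are antithetic pairs [12].
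- Theorem 3(b) is Erdős's box argument [7].

If each class has one example and the classifier must get all $n$ labels right, the batches it can protect form an independent set in a strong power of the conflict graph. That is Shannon's zero-error problem [23], for which no comparable formula is known.

**Discussion and Limitations:** $L_{\rm hard}$ is not a valid lower bound for deterministic defenses that examine a batch, and $L_{\rm batch}$ is the correct replacement. The proof of Theorem 1 applies to any loss with values in $[0,1]$ and finitely many predictions, with $\mathcal F$ replaced by $[0,|\mathcal V|-1]^{\mathcal V}$.

The gain relies on the clean batch being drawn from $P$. It concerns average loss, and does not protect a particular example that the attacker singles out. We have not evaluated the selection classifier on trained networks. On the image datasets of [6], the optimal hard and soft losses nearly agree at small budgets, so batching cannot improve the optimum much there. We leave open whether $L_{\rm batch}$ can be approximated efficiently within a factor below $3/2$, and whether the rate in Theorem 1 must depend on $|\mathcal V|$.

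## A Proofs

### A.1 Proof of Lemma 1

In both parts, the upper bound follows by applying an optimal single-input classifier to each input.

(a) The loss $\mathbb E_\pi[1-h(z)_{y_v}]$ is bilinear in the attack $\pi$ and the soft classifier $h$. By the minimax theorem, some $\pi$ forces loss at least $L_{\rm soft}$ on every $h$. Apply this attack independently to each example. The other inputs are then independent of $(v_i,z_i)$. Averaging the $i$-th prediction over those inputs and the hidden randomness gives a soft classifier of $z_i$. Its expected loss is at least $L_{\rm soft}$.

(b) Attack the examples in order. Given $z_1,\dots,z_{i-1}$, the $i$-th prediction is a hard classifier of $z_i$, and $v_i$ still has law $P$. Choosing the worst $z_i$ for that classifier gives expected loss at least $L_{\rm hard}$. ∎

### A.2 Proof of Lemma 2

Fix $f$. The set $\Pi(w)$ is a nonempty transportation polytope, so linear programming duality gives
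$$\max_{\pi\in\Pi(w)}\mathbb E_\pi\ell(f(z),v)=\min_{\varphi}\Big(\mathbb E_{z\sim w}\max_{v\in D(z)}\big(\varphi(v)+\ell(f(z),v)\big)-\mathbb E_P\varphi\Big).\tag{2}$$
Minimizing over $f$, separately at each $z$, gives (1).

Take a minimizer $\varphi$. Suppose that two of its consecutive distinct values differ by $1+s$, with $s>0$. Let $S$ be the set of vertices above this gap, and lower $\varphi$ by $s$ on $S$.

If $D(z)$ misses $S$, then $T\varphi(z)$ is unchanged. If $D(z)$ meets $S$, then for every $c$ the inner maximum is attained in $S$ both before and after the change, because $0\le\ell\le1$. In this case $T\varphi(z)$ falls by $s$. The objective therefore changes by
$$s\big(P(S)-w\{z:D(z)\cap S\ne\emptyset\}\big),$$
which is at most $0$ because $w$ is the output distribution of an attack. Closing all such gaps and adding a constant gives a minimizer in $[0,|\mathcal V|-1]^{\mathcal V}$.

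Finally, let $\theta$ be uniform on $[0,1)$. Since $\ell$ is integer valued, $T\lfloor\varphi+\theta\rfloor=\lfloor T\varphi+\theta\rfloor$. Also $\mathbb E\lfloor s+\theta\rfloor=s$ for every real $s$. Rounding thus preserves the objective on average, so some rounding is a minimizer in $\mathcal F$. ∎

In particular, $\Lambda$ is continuous on the polytope $\mathcal W$, and $w^*$ exists.

### A.3 Proof of Theorem 1

**Part (a).** Write $w=w^*$. For $\Phi:\mathcal V^n\to\mathbb R$, define
$$T^{(n)}\Phi(\mathbf z)=\min_{\mathbf c\in[K]^n}\ \max_{\mathbf v\in\prod_iD(z_i)}\Big(\Phi(\mathbf v)+\sum_i\ell(c_i,v_i)\Big).$$
Let $T_i$ denote $T$ applied in coordinate $i$ with the other coordinates fixed. It turns a function of $v_i$ into a function of $z_i$. Since $T$ commutes with adding constants,
$$T_1\cdots T_n\Phi(\mathbf z)=\min_{c_1}\max_{v_1\in D(z_1)}\cdots\min_{c_n}\max_{v_n\in D(z_n)}\Big(\Phi(\mathbf v)+\sum_i\ell(c_i,v_i)\Big).$$
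In this expression $c_i$ may depend on $v_1,\dots,v_{i-1}$, which can only help the minimizer. Hence
$$T^{(n)}\Phi\ \ge\ T_1\cdots T_n\Phi.\tag{3}$$

For $0\le i\le n$, let $E_i$ be the expectation of
$$T_{i+1}\cdots T_n\Phi\,(v_1,\dots,v_i,z_{i+1},\dots,z_n),$$
where all coordinates are independent, each $v_j$ has law $P$, and each $z_j$ has law $w$.

Fix all coordinates except the $i$-th. The displayed function is then a potential in $v_i$. By (1), applying $T_i$ and replacing $v_i\sim P$ by $z_i\sim w$ raises its mean by at least $\Lambda(w)$. Averaging over the other coordinates gives $E_{i-1}\ge E_i+\Lambda(w)$. Summing over $i$ and using (3),
$$\mathbb E_{w^n}T^{(n)}\Phi-\mathbb E_{P^n}\Phi\ \ge\ n\Lambda(w)\qquad\text{for every }\Phi.\tag{4}$$

Now fix $g$ and apply the duality (2) to whole batches, with marginals $P^n$ and $w^n$ and labeling $g$. For each $\Phi$, the dual objective is at least the left side of (4). So some attack on batches, with output distribution $w^n$, has expected total loss at least $n\Lambda(w)=nL_{\rm batch}$. That loss is at most $\mathbb E\,\mathrm{Err}_g$.

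**Part (b).** We prove an exponential version of (4).

*Splitting into blocks.* By convexity, some $\pi^*\in\Pi(w)$ has a support that contains the support of every member of $\Pi(w)$. View this support as a bipartite graph between $\mathcal V$ and the support of $w$. Call its connected components *blocks*.

For a block $b$, let $\mu_b$ be its mass and $\pi_b$ the conditional law of $\pi^*$ on it, with marginals $P_b$ and $w_b$. Within the block, replace $D(z)$ by the set $D_b(z)\subseteq D(z)$ of neighbors of $z$. Define $T_b$ and $\Lambda_b$ for this smaller instance, with announcement $w_b$. Formula (1) holds for it by the same duality.

Both attacks in $\Pi(w)$ and hard classifiers are chosen separately on each block. Definition 1 therefore gives
$$\sum_b\mu_b\Lambda_b=L_{\rm batch},\qquad 0\le\Lambda_b\le1.$$

*One coordinate.* Let $p_0$ be the smallest positive entry of any $\pi_b$, and put $C=4/p_0$. We claim that for $0<\lambda\le1/C$, every block $b$ and every potential $\varphi$ on it,
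$$\mathbb E_{w_b}e^{\lambda T_b\varphi}\ \ge\ e^{\lambda\Lambda_b-\lambda^2C^2/8}\ \mathbb E_{P_b}e^{\lambda\varphi}.\tag{5}$$

Suppose first that $\max\varphi-\min\varphi\le C$. Jensen's inequality and (1) bound the left side below by $\exp(\lambda\Lambda_b+\lambda\mathbb E_{P_b}\varphi)$. Hoeffding's lemma gives $\mathbb E_{P_b}e^{\lambda\varphi}\le\exp(\lambda\mathbb E_{P_b}\varphi+\lambda^2C^2/8)$, and (5) follows.

Otherwise, take a simple path $u_0,z_1,u_1,\dots,z_k,u_k$ in the block from a minimizer of $\varphi$ to a maximizer. Since $T_b\varphi(z)\ge\max_{D_b(z)}\varphi$, every term of $\mathbb E_{\pi_b}[e^{\lambda T_b\varphi(z)}-e^{\lambda\varphi(v)}]$ is nonnegative. Keeping only the pairs $(u_{j-1},z_j)$ gives
$$\mathbb E_{w_b}e^{\lambda T_b\varphi}-\mathbb E_{P_b}e^{\lambda\varphi}\ \ge\ p_0\sum_{j=1}^k\big(e^{\lambda\varphi(u_j)}-e^{\lambda\varphi(u_{j-1})}\big)_+\ \ge\ p_0\big(1-e^{-\lambda C}\big)\,\mathbb E_{P_b}e^{\lambda\varphi}.$$
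Moreover $p_0(1-e^{-\lambda C})\ge p_0\lambda C/2=2\lambda\ge e^\lambda-1$. Since $\Lambda_b\le1$, this proves (5).

*The batch.* Put $\Phi=-\mathrm{Err}_g$, and condition on the blocks $b_1,\dots,b_n$ of the clean examples. Define the operators in (3) using $D_{b_i}$ in coordinate $i$. Choosing $\mathbf c=g(\mathbf z)$ shows that $T^{(n)}\Phi\le0$. Applying (5) one coordinate at a time, as in part (a), gives
$$1\ \ge\ \exp\Big(\lambda\sum_i\Lambda_{b_i}-n\lambda^2C^2/8\Big)\ \mathbb E\big[e^{-\lambda\mathrm{Err}_g}\mid b_1,\dots,b_n\big].$$
The variables $\Lambda_{b_i}$ are i.i.d. in $[0,1]$ with mean $L_{\rm batch}$. Another application of Hoeffding's lemma yields
$$\mathbb E\,e^{-\lambda\mathrm{Err}_g}\le\exp\big(-\lambda nL_{\rm batch}+n\lambda^2(C^2+1)/8\big).$$
Markov's inequality with $\lambda=\delta/C^2$ proves (b) with $\kappa=3/(4C^2)$.

**Part (c).** Let $\hat w$ be the empirical distribution of the attacked batch. The classifier picks $\varphi\in\mathcal F$ minimizing $\mathbb E_{\hat w}T\varphi-\mathbb E_P\varphi$. It gives $z_i$ a label $c_i$ that attains the minimum in $T\varphi(z_i)$. Ties are broken in a fixed order.

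Since $v_i\in D(z_i)$, we have $\ell(c_i,v_i)\le T\varphi(z_i)-\varphi(v_i)$. Put $\tau=\mathrm{TV}(\hat P,P)$. The average loss is then at most
$$\mathbb E_{\hat w}T\varphi-\mathbb E_{\hat P}\varphi\ \le\ \min_{\psi\in\mathcal F}\big(\mathbb E_{\hat w}T\psi-\mathbb E_P\psi\big)+|\mathcal V|\tau.$$

The pairs $(v_i,z_i)$ define an empirical conditional law of $z$ given $v$. Extend it to examples absent from the batch in any permitted way. Applied to $\hat P$ it gives $\hat w$. Applied to $P$ it gives some $w'\in\mathcal W$, and $\mathrm{TV}(\hat w,w')\le\tau$.

For $\psi\in\mathcal F$ we have $0\le T\psi\le|\mathcal V|$. By Lemma 2, the minimum above is at most $\Lambda(w')+|\mathcal V|\tau\le L_{\rm batch}+|\mathcal V|\tau$. This proves (c).

The final assertion follows from $\mathbb E\tau\le\frac12\sum_v\sqrt{P(v)/n}\le\frac12\sqrt{|\mathcal V|/n}$. ∎

### A.4 Proof of Theorem 2

**Random thresholds.** If $K$ is odd, add a dummy class. Choose a uniformly random perfect matching of the $K'$ classes. Independently for each matched pair, draw $\theta$ uniformly from $(0,1)$ and give the two classes thresholds $\theta$ and $1-\theta$.

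Each $\xi_c$ is uniform. Two distinct classes $c,c'$ are matched with probability $1/(K'-1)$, and otherwise their thresholds are independent. For $s,s'\ge0$ with $s+s'\le1$, it follows that
$$\Pr[\xi_c\le s,\ \xi_{c'}\le s']=\frac{K'-2}{K'-1}\,ss'=4\beta ss'.$$

Draw $t$ independent threshold vectors. For a suitable $t=O(\delta^{-2}\log(K/\delta))$, the following hold simultaneously with probability at least $1/2$:
$$\tfrac1t\#\{j:\xi_c^j>s\}\le1-s+\delta/2\qquad\text{for all }c\text{ and }s\in[0,1],\tag{6}$$
$$\tfrac1t\#\{j:\xi_c^j\le s,\ \xi_{c'}^j\le s'\}\le4\beta ss'+\delta/42\qquad\text{for all }c\ne c'\text{ and }s,s'\text{ as above}.\tag{7}$$
To see this, apply Hoeffding's inequality with error $\delta/200$ and a union bound on grids of mesh at most $\delta/200$ in $[0,1]$ and $[0,1]^2$. The empirical frequencies are monotone in each argument and the true probabilities are $1$-Lipschitz in each argument, so the bounds extend between grid points. Fix vectors satisfying (6) and (7).

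**Every input is rarely contested.** Fix an input $z$ and put $a_c=a(h(z)_c)$. For distinct classes,
$$a_c+a_{c'}\le\rho_K-2\beta=1.$$
Call $c$ *active* if $a_c>0$. Only active classes can claim $z$. If some $a_c\ge1$, then no other class is active, and $z$ is never contested.

Suppose there are $k\ge2$ active classes. Their values $a_c$ sum to at most $\rho_K-k\beta=1-(k-2)\beta$. By Cauchy–Schwarz,
$$\sum_{c<c'\text{ active}}a_ca_{c'}\le\frac{k-1}{2k}\big(1-(k-2)\beta\big)^2.$$
For $k=2$ the right side is $1/4$. If $k\ge3$, then $K\ge3$ and so $\beta\ge1/6$. The right side is then at most $\frac13(\frac56)^2<\frac14$ for $k=3$, and at most $\frac12(\frac23)^2<\frac14$ for $k\ge4$.

Positivity of $1-(k-2)\beta$ also forces $k\le7$, so there are at most $21$ active pairs. Summing (7) over them gives, for every $z$,
$$\tfrac1t\#\{j:z\text{ is contested under }\xi^j\}\ \le\ \beta\,\mathbf 1\big[\max_ca_c<1\big]+\delta/2.\tag{8}$$

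**The loss of the selected classifier.** Fix a clean batch and any permitted attack on it. Write $\alpha_i=a(q_h(v_i))$, so that $a(h(z_i)_{y_{v_i}})\ge\alpha_i$. Let $r_j=r(\xi^j)$. Let $\hat r_j$ be the fraction of indices $i$ with $\alpha_i<\xi^j_{y_{v_i}}$, and let $s_j$ be the fraction of inputs contested under $\xi^j$.

If $f_{\xi^j}$ errs on an input, then either the true class does not claim it or it is contested. The average loss of $f_{\xi^j}$ is therefore at most $\hat r_j+s_j$. The selected index minimizes $r_j+s_j$, so its average loss is at most
$$\max_j(\hat r_j-r_j)+\frac1t\sum_j(r_j+s_j).$$
Put $\alpha=a(q_h(v))$ for $v\sim P$. By (6) and (8), the last display is at most
$$\max_j(\hat r_j-r_j)+\mathbb E(1-\alpha)_++\frac\beta n\sum_i\mathbf 1[\alpha_i<1]+\delta.$$

This bound depends only on the clean batch, so it holds for the worst attack. By Hoeffding's lemma, its first term has expectation at most $\sqrt{\ln t/(2n)}$. The next two terms have total expectation
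$$\mathbb E\big[(1-\alpha+\beta)\mathbf 1[\alpha<1]\big]=\rho_K\,\mathbb E\big[(1-q_h)\mathbf 1[\alpha<1]\big]\le\rho_K\lambda.\qquad∎$$

### A.5 Proof of Corollary 2

Lemma 1 gives $L_{\rm soft}\le L_n\le L_{\rm hard}$, and $L_n\to L_{\rm batch}$. Applying Theorem 2 to an optimal $h$, and letting $n\to\infty$ and then $\delta\to0$, gives $L_{\rm batch}\le\rho_KL_{\rm soft}$.

For the last bound, put $A=1-L_{\rm soft}=\mathbb E_Pq_h$. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $(0,1)$. Let $S=\{v:\xi_{y_v}\le Aq_h(v)\}$, so that $\mathbb E\,P(S)=A^2$.

We have $T\mathbf 1_S(z)\le2$ always, and $T\mathbf 1_S(z)\le1$ unless $S\cap D(z)$ contains two different labels. That event has probability at most $A^2\sum_{c<c'}h(z)_ch(z)_{c'}\le A^2/2$. Averaging the objective in (1) over $\varphi=\mathbf 1_S$ gives $\Lambda(w)\le1+A^2/2-A^2$ for every $w\in\mathcal W$. ∎

### A.6 Proof of Lemma 3

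(a) Let $H$ be a graph with independence number $\alpha(H)$. Let $\mathcal E$ consist of its edges and its single vertices, and put $M=2|\mathcal E|$.

Create one example of weight $1$ for each vertex, two examples $b_1,b_2$ of weight $M$, and one example $b_0$ of weight $2M$. All labels are distinct, and $P$ is proportional to the weights. Each clean input has a singleton set $D$. In addition, there is an input $z_e$ with $D(z_e)=e\cup\{b_1,b_2\}$ for each $e\in\mathcal E$, and an input $z_*$ with $D(z_*)=\{b_0,b_1,b_2\}$.

A hard classifier can protect $b_0$ and a maximum independent set of $H$. The correctly classified weight in the announcement game is therefore at least $2M+\alpha(H)$.

Conversely, let the attacker announce weight $2$ on each $z_e$ and all remaining weight on $z_*$. Given $f$, attack as follows.

1. Send each vertex $u$ of $H$ to some $z_e$ with $u\in e$, choosing one that $f$ mislabels if possible. The vertices for which this is impossible form an independent set.
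2. Fill each $z_e$ up to weight $2$ using one of $b_1,b_2$ whose label differs from $f(z_e)$. This uses at most $M$ of each.
3. Send all remaining weight to $z_*$, where at most $2M$ is classified correctly.

This attack matches the announcement, and at most $2M+\alpha(H)$ is classified correctly. Thus $L_{\rm batch}$ determines $\alpha(H)$.

(b) The lower bound follows from $L^*(m)\le L_{\rm soft}$. For the upper bound, let $q$ solve the truncated program and put $q'=(q-1/m)_+$.

No hyperedge contains $m$ vertices with $q_v>1/m$, since those vertices would violate a truncated constraint. The support of $q'$ within any hyperedge is thus empty or a hyperedge of size less than $m$. So $q'$ satisfies all hyperedge constraints.

As in [6], set $h(z)_c=\max\{q'_v:v\in D(z),\,y_v=c\}$, with an empty maximum equal to $0$. These numbers sum to at most $1$; give any remaining probability to class $1$. The resulting classifier has robust loss at most $L^*(m)+1/m$. Apply Theorem 2. ∎

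### A.7 Proof of Lemma 4

(a) Let $\Delta\ge2$ be at least the maximum degree of $G$. Let $x_v$ be the indicator vector of the edges at $v$, padded with ones in $\Delta-\deg v$ private coordinates. Squared distances are $2\Delta-2$ between adjacent vertices and $2\Delta$ otherwise.

Take $\epsilon^2=(\Delta-1)/2$. Two $\epsilon$-balls meet exactly when their vertices are adjacent, and then only at the midpoint. For any three of the points and any $z$,
$$\tfrac13\sum_i\|x_i-z\|^2\ge\tfrac19\sum_{i<j}\|x_i-x_j\|^2\ge\tfrac{2\Delta-2}3>\epsilon^2.$$
So no three balls meet.

(b) Let $S$ be a uniformly chosen side of the random cut, so that $\mathbb E\,P(S)=1/2$. If $D(z)$ is an edge $e$, then $T\mathbf 1_S(z)=1+\mathbf 1[e\subseteq S]$, which has mean at most $1+(1-\gamma)/2$. If $D(z)$ is a single vertex, then $T\mathbf 1_S(z)\le1$. By (1), $\Lambda(w)\le1-\gamma/2$ for every $w\in\mathcal W$.

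(c) Let the attacker move each vertex to a uniformly random incident edge. The output distribution $w$ is uniform on the edges. Given the edge, both ends are equally likely, so $L_{\rm soft}\ge1/2$. Guessing between the two ends attains $1/2$.

Let $\varphi$ be an integer potential with values $s\ge s'$ at the ends of an edge. On that edge $T\varphi=\max(s,s'+1)$, so
$$T\varphi-\frac{s+s'}2\ \ge\ 1-\frac12\,\mathbf 1[s-s'\text{ is odd}].$$
By regularity, the left side averages to $\mathbb E_wT\varphi-\mathbb E_P\varphi$. The edges with $s-s'$ odd form the cut defined by the parity of $\varphi$. Lemma 2 gives $\Lambda(w)\ge1-\mathrm{mc}(G)/2$.

If $G$ is edge-transitive, apply a uniformly random automorphism to a maximum cut. Each edge is then separated with probability $\mathrm{mc}(G)$, and (b) gives equality. ∎

### A.8 Proof of Theorem 3

(a) The simplex instance is a $G$-instance for the complete graph, by the argument in Lemma 4(a). Independent sets have at most one vertex, so $L_{\rm hard}=1-1/K$. Moreover,
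$$\mathrm{mc}(G)=\frac{\lfloor K^2/4\rfloor}{\binom K2}=\frac{K'}{2(K'-1)}=1-2\beta.$$
Lemma 4(c) gives $L_{\rm soft}=1/2$ and $L_{\rm batch}=1/2+\beta=\rho_K/2$.

(b) Fix $g$. Let $B=\{\mathbf v\in[K]^n:\mathrm{Err}_g(\mathbf v)<n\}$, and let $\tau$ be its density.

The set $B$ contains no box $\prod_i\{u_i,u_i'\}$ with all $u_i\ne u_i'$. Indeed, present the midpoints of these $n$ edges to $g$. In each coordinate, choose an end that differs from the prediction. The resulting corner of the box has $\mathrm{Err}_g=n$.

Draw $\mathbf u,\mathbf u'$ independently and uniformly from $[K]^n$. Applying Cauchy–Schwarz once in each coordinate shows that all $2^n$ corners of their box lie in $B$ with probability at least $\tau^{2^n}$. This event requires $u_i=u_i'$ for some $i$, which has probability at most $n/K$. Hence $\tau\le(n/K)^{2^{-n}}$, and the loss of $g$ is at least $1-\tau$.

(c) Let $P$ be uniform on $\mathcal V=\{0,1\}^d\times[K]$, with the second component as the label. Join $(u,c)$ and $(u',c')$ when $c\ne c'$ and the strings $u,u'$ differ in at least $(1-\eta)d$ coordinates. Realize this graph by Lemma 4(a).

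The graph is regular, so $L_{\rm soft}=1/2$. A uniformly random coordinate defines a cut that separates each edge with probability at least $1-\eta$. Lemma 4(b) gives $L_{\rm batch}\le(1+\eta)/2$.

Take an independent set, and let $A_c\subseteq\{0,1\}^d$ be its part in class $c$. For $c\ne c'$, the set $A_c$ is at Hamming distance more than $\eta d$ from the set of bitwise complements of members of $A_{c'}$. Apply the bounded differences inequality to both tails of the distance from $A_c$. It shows that the densities of $A_c$ and $A_{c'}$ have product at most $e^{-\eta^2d}$.

At most one class therefore has density greater than $e^{-\eta^2d/2}$. Hence $L_{\rm hard}\ge1-1/K-e^{-\eta^2d/2}$, and a sufficiently large $d$ completes the proof. ∎
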